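# A Universal Functional Scaling Law: Polylogarithmically Many Runs Determine the Loss Curve of Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule-aware scaling laws are fitted on a few training runs and then used to predict the loss under other schedules. We prove that such transfer is possible in kernel regression with noisy labels, without power-law or Gaussian assumptions. For every horizon $n$ and accuracy $\varepsilon$, there is a fixed list of $(\log n)^{O(\log(1/\varepsilon))}$ pilot schedules with the following property. The expected loss of one-pass stochastic gradient descent (SGD) under any stable learning rate and batch size schedule of at most $n$ steps is an affine combination of the pilot losses, up to $\varepsilon$ times the excess risk plus $1/n$. **Neither the pilots nor the coefficients depend on the kernel, the target or the data distribution.** Noise is essential: with noiseless labels, $n^{\Omega(1)}$ pilots can be necessary, even if they are chosen adaptively and their expected losses are known exactly. For hypercontractive features, measured validation losses suffice. On easy power-law tasks, all pilots together then use polynomially fewer samples than one well-tuned run that they predict.

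## 1 Introduction

Scaling laws let cheap experiments stand in for expensive ones [8, 10]. Recent empirical laws extend this use to entire loss curves under varying learning rate schedules (LRSs) [14, 19]. Li, Chen, Huang, Wang and Wu [12] gave them a theoretical basis. For a diffusion model of SGD in power-law kernel regression, they proved the **functional scaling law (FSL)**

$$
\text{excess risk at time }t\;\asymp\; M^{-s\beta}+e(t)+\int_0^t\mathcal K(t-z)\,[e(z)+\sigma^2]\,\gamma(z)\,dz. \tag{1}
$$

Here $t$ is the intrinsic time, $M^{-s\beta}$ the approximation error, $e$ the noiseless learning curve, $\mathcal K$ the forgetting kernel, and $\gamma$ the ratio of learning rate to batch size. They then fitted a version of (1) to one language-model run and used it to predict and design other schedules. Two gaps separate their theorem from this use.

- **Accuracy.** Relation (1) holds up to constant factors, so it cannot rank schedules whose losses have the same order.
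- **Transfer.** It is unclear why a few schedules should determine all the others. For general data, the loss depends on the full fourth-moment tensor of the features, and the loss recursion does not close.

### 1.1 Our Contribution

We address both gaps for discrete-time SGD on least squares. We construct pilot schedules $\pi_1,\dots,\pi_r$ and coefficients $\alpha_i(\pi)$, all independent of the learning problem, such that every stable schedule $\pi$ of at most $n$ steps satisfies

$$
\boxed{\;\Big|\mathcal R(\pi)-\sum_{i=1}^r\alpha_i(\pi)\,\mathcal R(\pi_i)\Big|\le\varepsilon\,\mathcal E(\pi)+\frac1n,\qquad r\le(\log n)^{O(\log(1/\varepsilon))}.\;} \tag{2}
$$

Here $\mathcal R$ is the expected final risk and $\mathcal E$ the expected excess risk. A prefix of a schedule is again a schedule, so (2) gives whole loss curves.

- **Universality (Theorem 2).** The law allows arbitrary spectra, misspecified models and input-dependent noise. It covers bounded kernels that are not hypercontractive, and learning rates arbitrarily close to the worst-case stability threshold.
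- **The role of noise (Theorem 3).** Without label noise, polynomially many pilots can be necessary.
- **Cheap forecasts (Theorem 4).** For hypercontractive features, the pilots need only report a validation loss. They use $n\operatorname{polylog}n$ samples in total, however large the batches of the predicted runs.

| Labels | Pilots sufficient | Pilots necessary |
|---|---|---|
| Noisy | $(\log n)^{O(\log(1/\varepsilon))}$ | $\Omega(\log n)+\varepsilon^{-\Omega(1)}$ |
| Noiseless | not studied | $n^{\Omega(1)}$, already for $\varepsilon=1/2$ |

*Table 1. The number of runs that determine all schedules of at most $n$ steps.*

### 1.2 Related Work

**Exact loss dynamics.** For Gaussian features, or under a closure assumption on fourth moments, the loss solves a scalar Volterra equation [15, 20]. Wang, Liu and Chen [21] use such an equation for joint learning rate and batch size schedules, and test transfer empirically. Optimal schedules under power laws are studied in [5, 13], with leading constants for a Gaussian model in [23]. Discretely distributed features are treated in [6]. These theories compute the loss from a specified model. We know of no earlier theorem that recovers all schedules from few losses when the model is unknown and its recursion does not close.

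**Forecasting from small samples.** Kong and Valiant [11] estimate the best attainable error from fewer samples than learning requires. Wang and Xu [22] show that a few spectral energies control the ridge bias at all penalties, and estimate its reduction at the optimal rate for a known spectrum. Their estimators read the raw samples. The rate $\sqrt d/n$ in Theorem 4 is the classical detection rate [4], which also appears in [22]. Our contribution there is to attain it from validation losses alone, for all schedules at once.

**Techniques.** Expanding SGD in powers of the noise goes back to [1, 3], and our operator-norm contraction is in the spirit of [9]. We also use piecewise polynomial approximation as in fast Laplace transforms [17], barycentric spanners [2], and extrapolation in the noise level [7, 18].

### 1.3 Notation

We write $\preceq$ for the positive semidefinite order and $\|X\|_p$ for the $L^p$ norm of a random variable. Unless stated otherwise, the constants $C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $\rho,\bar\eta$ introduced below.

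## 2 Kernel Regression without Power Laws

Let $(x,y)$ be a random example and $\phi=\phi(x)$ a feature vector in a separable Hilbert space, with $\mathbb E\|\phi\|^2<\infty$. Define

$$
\mathcal R(\theta)=\mathbb E(\langle\phi,\theta\rangle-y)^2,\quad H=\mathbb E[\phi\phi^\top],\quad b=\mathbb E[y\phi],\quad \Sigma(\theta)=\operatorname{Cov}\big(\phi(\langle\phi,\theta\rangle-y)\big).
$$

The excess risk is $\mathcal E=\mathcal R-\inf\mathcal R$. For a finite-width model, $\phi$ denotes the retained features, and $\inf\mathcal R$ includes the approximation error. Fix $\rho\ge1$ and $\bar\eta\in(0,2)$, and put $q=\bar\eta/2$.

**Assumption 1.**

1. *(Moments.)* $\mathbb E[\|\phi\|^2\phi\phi^\top]\preceq H$ and $\mathbb Ey^2\le\rho$.
2. *(Noise level.)* $\rho^{-1}H\preceq\Sigma(\bar\theta)\preceq\rho H$ at every iterate $\bar\theta$ of gradient descent on $\mathcal R/2$, started at zero with step sizes in $(0,\bar\eta]$.

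The first condition implies $(\operatorname{tr}H)^2\le\mathbb E\|\phi\|^4\le\operatorname{tr}H$, so $\operatorname{tr}H\le1$. In this normalization, $2$ is the worst-case stability threshold.

The lower noise bound holds whenever $\operatorname{Var}(y\mid x)\ge1/\rho$. The remaining conditions hold, for a suitable $\rho$, in each of the following settings.

- **Bounded kernels.** Here $\|\phi\|\le1$, $\mathbb E[y^2\mid x]$ is bounded, and $\mathcal R$ has a minimizer $\theta^*$ of bounded norm. Use $\|\bar\theta\|\le2\|\theta^*\|$.
- **Hypercontractive features with any target**, as in [12]. Here $\mathbb E\langle v,\phi\rangle^4\le\kappa\langle v,Hv\rangle^2$ for all $v$, $\mathbb Ey^4$ is bounded, and $\phi$ is scaled so that $\kappa\operatorname{tr}H\le1$. Use Cauchy–Schwarz and $\|\langle\phi,\bar\theta\rangle\|_2\le2\|y\|_2$.

Let $\lambda_j$ be the positive eigenvalues of $H$. In its eigenbasis put $f_j=b_j/\sqrt{\lambda_j}$, so that $\sum_jf_j^2\le\rho$. Define

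$$
e(t)=\sum_jf_j^2e^{-2\lambda_jt},\qquad \mathcal K(t)=\sum_j\lambda_j^2e^{-2\lambda_jt},\qquad d(t)=1+\sum_j\min\{1,\lambda_j^2t^2\}.
$$

## 3 One-Pass SGD and the Noise Expansion

A **schedule** is a sequence $\pi=(\eta_k,B_k)_{0\le k<K}$ with $\eta_k\in(0,\bar\eta]$ and $B_k\in[1,\infty]$. Starting from $\theta_0=0$, SGD uses fresh samples at each step:

$$
\theta_{k+1}=\theta_k-\frac{\eta_k}{B_k}\sum_{i=1}^{B_k}\phi_{k,i}\big(\langle\phi_{k,i},\theta_k\rangle-y_{k,i}\big).
$$

The value $B_k=\infty$ means a population gradient step. A non-integer $B_k$ is rounded independently to an adjacent integer, so that the reciprocal has mean $1/B_k$. Let $\Pi_n$ be the set of schedules with $K\le n$. Write $\mathcal R(\pi)=\mathbb E\mathcal R(\theta_K)$ and $\mathcal E(\pi)=\mathbb E\mathcal E(\theta_K)$.

We describe a schedule by its learning rates and its **noise weights** $w_k=\eta_k^2/B_k\in[0,\eta_k^2]$. The intrinsic times, lags and filters are

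$$
t_k=\sum_{i<k}\eta_i,\qquad t=t_K,\qquad \tau_k=t-t_{k+1},\qquad P_{k:l}(\lambda)=\prod_{k\le i<l}(1-\eta_i\lambda).
$$

We abbreviate $P_{k:l}(H)$ to $P_{k:l}$. The mean iterate is $\bar\theta_k=G_kb$, where $G_k=\sum_{i<k}\eta_iP_{i+1:k}$. The covariance $\Gamma_k$ of $\theta_k$ satisfies

$$
\Gamma_{k+1}=(I-\eta_kH)\Gamma_k(I-\eta_kH)+w_k\big[\Sigma(\bar\theta_k)+\mathcal M(\Gamma_k)\big],
$$

where $\mathcal M(\Gamma)=\mathbb E[(\phi\phi^\top-H)\Gamma(\phi\phi^\top-H)]$. Sorting by degree in $w$ gives $\Gamma_K=\sum_{i\ge1}\Gamma_K^{(i)}$, with

$$
\Gamma^{(1)}_K=\sum_kw_kP_{k+1:K}\Sigma(\bar\theta_k)P_{k+1:K},\qquad
\Gamma^{(i+1)}_K=\sum_kw_kP_{k+1:K}\mathcal M(\Gamma^{(i)}_k)P_{k+1:K}. \tag{3}
$$

**Lemma 1 (Noise expansion).** Let $V=\sum_kw_kHP_{k+1:K}^2$. Under Assumption 1, for every schedule and every $i\ge1$,

$$
\rho^{-1}V\preceq\Gamma^{(1)}_K\preceq\rho V,\qquad \|\Gamma^{(i)}_K\|\le Cq^i,\qquad \Gamma^{(i)}_K\preceq Cq^i\,\Gamma^{(1)}_K.
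$$

For $c>0$, define a discrete counterpart of (1) with a rescaled clock:

$$
\Phi_c(\pi)=e(ct)+\sum_kw_k\mathcal K(c\tau_k),\qquad \Phi:=\Phi_{(1-q)/2}.
$$

Since $(1-\eta\lambda)^2\le e^{-2(1-q)\eta\lambda}$ for $\lambda\in[0,1]$, Lemma 1 gives

$$
\sum_jf_j^2P_{0:K}(\lambda_j)^2+\rho^{-1}\operatorname{tr}(HV)\le\mathcal E(\pi)\lesssim\Phi_{1-q}(\pi). \tag{4}
$$

## 4 The Universal Functional Scaling Law

### 4.1 The Transfer Theorem

**Theorem 2 (Universal FSL).** Let $n\ge3$ and $\varepsilon\in(0,1/2]$, and put $\Lambda=(\log n)^{C\log(1/\varepsilon)}$. There are schedules $\pi_1,\dots,\pi_r\in\Pi_n$ and functions $\alpha_i:\Pi_n\to\mathbb R$, depending only on $(n,\varepsilon,\rho,\bar\eta)$, with the following properties.

1. *(Size.)* $r\le\Lambda$, and each pilot uses at most $n\Lambda$ samples.
2. *(Transfer.)* For every problem satisfying Assumption 1 and every $\pi\in\Pi_n$,
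$$
\Big|\mathcal R(\pi)-\sum_i\alpha_i(\pi)\mathcal R(\pi_i)\Big|\le\varepsilon\,\mathcal E(\pi)+\frac1n .
$$
This remains true when $\mathcal R$ and $\mathcal E$ are evaluated on any test distribution with $\mathbb E\|\phi\|^2\le1$ and $\mathbb Ey^2\le\rho$.
3. *(Stability.)* $\sum_i\alpha_i(\pi)=1$ and $\sum_i|\alpha_i(\pi)|\le\Lambda$. If $\alpha_i(\pi)\ne0$, then on the training distribution $\mathcal E(\pi_i)\lesssim\Phi(\pi)+d(t)/n$, where $t$ is the intrinsic time of $\pi$.

The law has no fitted exponents: its only problem-dependent inputs are the $r$ pilot losses. Because the coefficients sum to one, the irreducible loss need not be known.

Property 3 limits the effect of measurement error. Under power laws with $\bar\eta\le1/2$, we have $\Phi\asymp\mathcal E$ (Appendix B.2). A prediction then uses only pilots whose excess risk is at most a constant times $\mathcal E(\pi)+d(t)/n$.

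### 4.2 Lower Bounds and the Role of Label Noise

Consider a deterministic **forecaster** that knows the feature distribution and the noise law. It adaptively requests the exact values $\mathcal R(\pi)$ of $r$ schedules of any length. It then predicts $\mathcal R$ on $\Pi_n$ by an arbitrary rule.

**Theorem 3.** There are $c,\varepsilon_0>0$, depending only on $\bar\eta$, such that the following holds for all large $n$. Consider the problems with $\|\phi\|\le1$, $\|\theta^*\|\le1$ and $y=\langle\phi,\theta^*\rangle+\nu$.

1. *(Noisy labels.)* Let $\nu$ be an independent uniform sign, and let $1/n\le\varepsilon\le\varepsilon_0$. Guaranteeing error $\varepsilon\mathcal E(\pi)+1/n$ requires $r\ge c\max\{\log n,\varepsilon^{-c}\}$.
2. *(Noiseless labels.)* Let $\nu=0$. Guaranteeing error $\mathcal E(\pi)/2+1/n$ requires $r\ge n^c$.

The problems in part 2 satisfy all of Assumption 1 except the lower noise bound. Removing that one condition changes the number of necessary runs from polylogarithmic to at least polynomial.

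### 4.3 Key Proof Steps and Core Insights

**A noise floor limits the order of interaction.** The term $\Gamma^{(i)}$ describes noise that passes through $i$ mini-batches. At the last of them, fresh label noise enters in every direction and dominates it by a factor of order $q^{-i}$. Thus $m=O(\log(1/\varepsilon))$ orders give *relative* accuracy $\varepsilon$. Without label noise, a term of order $\log n$ can dominate the loss, which is the source of Theorem 3.

**Each order has low rank.** Between noise injections, the dynamics apply a filter $P_{k:l}(H)$. All filters lie close to one function space of polylogarithmic dimension. The truncated loss is therefore nearly linear in polylogarithmically many statistics of the schedule, whatever the fourth moments are.

**Interpolation respects the scale of the loss.** A term of order at most $m$ involves at most $m$ dyadic ranges of lags. This reduces the problem to few types of schedules, and we interpolate within each type.

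**Large batches can be simulated by small ones.** The expected loss is a polynomial in the noise weights. The pilots add noise by using smaller batches, and extrapolation removes its effect.

## 5 Forecasting from Measured Losses

An experiment returns a random validation loss in place of $\mathcal R(\pi_i)$. To control its fluctuations, we strengthen the moment condition.

**Assumption 2.** $\|y\|_8\le\rho$, and $\|\langle v,\phi\rangle\|_8\le\rho\|\langle v,\phi\rangle\|_2$ for all $v$. Moreover, $\bar\eta\le1/2$ is below a sufficiently small constant depending on $\rho$.

**Theorem 4 (Measured FSL).** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Take the design of Theorem 2 with accuracy a small constant multiple of $\varepsilon$. Let $\widehat{\mathcal R}_i$ be the final loss of $\pi_i$ on a common validation set, averaged over independent runs. A total of $n(\log n)^{C\log(1/\varepsilon)}/\delta$ training and validation samples suffices for the following. With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi_n$,

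$$
\Big|\sum_i\alpha_i(\pi)\widehat{\mathcal R}_i-\widehat{\mathcal R}_*-\mathcal E(\pi)\Big|\le\varepsilon\,\Phi(\pi)+\frac{2\sqrt{d(t)}}{n}.
$$

Here $\widehat{\mathcal R}_*$ is the validation loss of the population-optimal predictor, a number that does not depend on $\pi$.

The small batches of a pilot add up to order $d(t)/n$ to its loss. The forecast nevertheless resolves losses down to $\sqrt{d(t)}/n$.

**Corollary 5 (Power laws).** Suppose also that $\lambda_j\asymp j^{-\beta}$ and $f_j^2\asymp j^{-1-s\beta}$ for all $j\ge1$, with $\beta>1$ and $s>0$. For fixed $\varepsilon$ and $\delta$,

$$
K^{\max\{1,\;s+1/(2\beta)\}}\operatorname{polylog}K
$$

samples forecast the loss of every $\pi\in\Pi_K$ within $\varepsilon\mathcal E(\pi)$, up to one common offset, with probability at least $1-\delta$. Any single schedule in $\Pi_K$ with excess risk $O(K^{-s})$ uses $\Omega(K^{s+1/\beta})$ samples.

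In the easy regime $s>1-1/\beta$ of [12], forecasting all schedules is thus polynomially cheaper than running one that attains the best order $K^{-s}$.

## 6 Concluding Remarks

In noisy least squares, a few losses determine all loss curves through a linear rule that is the same for every problem. Power laws are not needed for this, while a noise floor is.

The results have limits. They concern plain SGD on quadratic losses, and the constants are large. The pilots vary the batch size and are selected by a maximal-volume argument, for which we give no efficient algorithm, although the selection is made only once for all problems. We do not show that a single standard run suffices, as it appears to in the experiments of [12]. It also remains open whether $\operatorname{poly}(\log n,1/\varepsilon)$ pilots are enough.

# Appendix

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

The first claim follows from (3) and Assumption 1. For $\lambda\in[0,1]$ and $\eta\le\bar\eta$,

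$$
\eta^2\lambda\le\tfrac{q}{1-q}\big[1-(1-\eta\lambda)^2\big],\qquad \eta^2\lambda(1-\lambda)\le q\big[1-(1-\eta\lambda)^2\big].
$$

The sum $\sum_k[1-(1-\eta_k\lambda)^2]P_{k+1:K}(\lambda)^2$ telescopes and is at most $1$. Hence

$$
V\preceq\tfrac q{1-q}I,\qquad \sum_kw_k(H-H^2)P_{k+1:K}^2\preceq qI.
$$

The map $\mathcal M$ preserves order, and $\mathcal M(I)\preceq H-H^2$. Thus, if $\Gamma_k^{(i)}\preceq aI$ for all $k$, then (3) gives both $\Gamma_K^{(i+1)}\preceq qaI$ and $\Gamma_K^{(i+1)}\preceq aV\preceq a\rho\Gamma_K^{(1)}$. These bounds apply to every prefix of the schedule, so induction on $i$ finishes the proof. ∎

### A.2 Low-Rank Structure

Let $\mathcal R$ be a test risk as in Theorem 2, with feature covariance $H'$. Then $\mathcal R(\pi)=\sum_{i\ge0}\mathcal R^{(i)}(\pi)$, where $\mathcal R^{(0)}=\mathcal R(\bar\theta_K)$ and $\mathcal R^{(i)}=\operatorname{tr}(H'\Gamma_K^{(i)})$ for $i\ge1$. Put $F_m=\sum_{i\le m}\mathcal R^{(i)}$. By Lemma 1,

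$$
0\le\mathcal R(\pi)-F_m(\pi)\le Cq^m\min\{1,\mathcal E(\pi)\}. \tag{5}
$$

**Lemma 6.** For every $A\ge1$ there are $N=O(A^2\log^2n)$ functions $\psi_a:[0,1]\to[-1,1]$ with the following property. Every filter $P$ of at most $n$ steps is within $n^{-A}$, uniformly on $[0,1]$, of some $\sum_ac_a(P)\psi_a$ with $|c_a(P)|\le1$.

*Proof.* On the complex disc $\Omega=\{|1-\bar\eta\lambda|\le1\}$, convexity gives $|1-\eta\lambda|\le1$ for all $\eta\in[0,\bar\eta]$. Hence $|P|\le1$ there.

Let $\kappa=\min\{1,2/\bar\eta-1\}$. For $x\in(0,1]$, the disc with centre $x$ and radius $\kappa x$ lies in $\Omega$. By Cauchy's estimate, the Taylor coefficients of $P$ in the variable $(\lambda-x)/(\kappa x)$ are at most $1$ in absolute value. The first $p$ terms therefore approximate $P$ within $2^{1-p}$ on $((1-\kappa/2)x,x]$.

Take $p=O(A\log n)$, and cover $[n^{-A-1}/2,1]$ by $O(A\log n)$ disjoint intervals of this form. Below them, $|P-1|\le2n\lambda\le n^{-A}$. Let the $\psi_a$ be the Taylor monomials restricted to their intervals, together with the indicator of the remaining interval. ∎

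**Lemma 7.** There is a bounded, problem-independent map $\Psi:\Pi_n\to\mathbb R^{r_0}$, with $r_0\le(m+1)(N+1)^{2m+2}$ and one coordinate equal to $1$, such that the following holds. For every problem and test risk, some $\vartheta\in\mathbb R^{r_0}$ satisfies

$$
\sup_{\pi\in\Pi_n}|F_m(\pi)-\langle\vartheta,\Psi(\pi)\rangle|\le(Cn)^{m+2}n^{-A}.
$$

*Proof.* For $i\ge1$, unrolling (3) gives

$$
\mathcal R^{(i)}=\sum_{k_1<\dots<k_i}w_{k_1}\cdots w_{k_i}\operatorname{tr}\Big(H'P_i\,\mathcal M\big(\cdots\mathcal M(P_1\Sigma(G_{k_1}b)P_1)\cdots\big)P_i\Big),
$$

where $P_l=P_{k_l+1:k_{l+1}}$ and $k_{i+1}=K$. Also $\mathcal R^{(0)}=\mathcal R(G_Kb)$.

Replace each filter, including those in $G_k=\sum_{l<k}\eta_lP_{l+1:k}$, by its approximation from Lemma 6. This changes $P_l$ by at most $n^{-A}$ and $G_k$ by at most $2n^{1-A}$ in norm. We have $\|G_k\|\le2n$, $\|b\|\le\sqrt\rho$, and $\|\mathcal M(\Gamma)\|\le\|\Gamma\|$ for symmetric $\Gamma$. Since $\Sigma(0)\preceq\rho H$, Cauchy–Schwarz gives

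$$
\|\Sigma(\theta)-\Sigma(\theta')\|+|\mathcal R(\theta)-\mathcal R(\theta')|\lesssim(1+\|\theta\|+\|\theta'\|)\|\theta-\theta'\|.
$$

Each trace, and likewise $\mathcal R^{(0)}$, therefore changes by at most $C^{i+1}n^{2-A}$. The products of weights sum to at most $(4n)^i$, which gives the stated error.

After the replacement, each trace is a polynomial of degree at most two in each of the $i+1$ coefficient vectors of $G_{k_1},P_1,\dots,P_i$. This polynomial depends only on the problem and on $i$. For each possible monomial, let the corresponding coordinate of $\Psi$ be its sum over $k_1<\dots<k_i$ with weights $w_{k_1}\cdots w_{k_i}$. For $i=0$, use the monomials in the coefficients of $G_K$, including the constant. ∎

### A.3 Proof of Theorem 2

**Step 1: truncation.** By (5), there is $m\ge1$ with $m\lesssim\min\{\log(1/\varepsilon),\log n\}$ such that $F=F_m$ satisfies $|\mathcal R-F|\le\varepsilon\mathcal E+1/(2n)$.

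**Step 2: few windows.** Partition the steps into the $O(\log n)$ windows $\{k:2^\ell\le1+\tau_k<2^{\ell+1}\}$. For a set $S$ of window indices, let $\pi_S$ be $\pi$ with $w_k$ set to zero outside these windows. Every monomial of $F$ in $w$ involves at most $m$ windows. Inclusion–exclusion thus gives

$$
F(\pi)=\sum_{|S'|\le m}\sum_{S\subseteq S'}(-1)^{|S'\setminus S|}F(\pi_S). \tag{6}
$$

These coefficients sum to one and have $\ell^1$ norm $(\log n)^{O(m)}$.

**Step 3: interpolation within a type.** Consider a schedule whose noise is supported on $S$, with $|S|\le m$. Let $W_\ell$ be the sum of $w_k$ over window $\ell$. The *type* of the schedule consists of

$$
S,\qquad \lfloor\log_2(1+t)\rfloor,\qquad \big(\lfloor\log_2(W_\ell+n^{-2})\rfloor\big)_{\ell\in S}.
$$

There are $(\log n)^{O(m)}$ types. For each type, choose at most $r_0$ *base schedules* of that type whose $\Psi$-vectors form a basis for the span of all its $\Psi$-vectors. Choose them so that the absolute determinant is at least half its supremum.

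By Cramer's rule, $\Psi(\pi_S)=\sum_l\beta_l\Psi(\pi'_l)$ with $|\beta_l|\le2$, where the $\pi_l'$ are the base schedules of the same type. The constant coordinate gives $\sum_l\beta_l=1$. By Lemma 7,

$$
\Big|F(\pi_S)-\sum_l\beta_lF(\pi_l')\Big|\le(1+2r_0)(Cn)^{m+2}n^{-A}. \tag{7}
$$

Let $\pi'$ have the type of $\pi_S$. Then $1+t'$ and $1+t$ agree within a factor of two. Lags in corresponding windows satisfy $\tau'\ge(\tau-1)/2$, and $W_\ell'\le2(W_\ell+n^{-2})$. Since $\lambda_j\le1$, it follows that

$$
\Phi_{1-q}(\pi')\lesssim\Phi(\pi)+1/n,\qquad d(t')\asymp d(t). \tag{8}
$$

**Step 4: inexpensive pilots.** Fix a base schedule $\pi'=(\eta,w')$ with lags $\tau_k$ and intrinsic time $t'$. Define

$$
B_k^\circ=1+\frac{n\eta_k}{1+\tau_k},\qquad h_k=\frac{\eta_k^2}{B_k^\circ}\le\frac{\eta_k(1+\tau_k)}n .
$$

Comparing sums with integrals gives $\sum_kB_k^\circ\lesssim n\log n$ and

$$
\sum_kh_k\lambda^2e^{-2(1-q)\lambda\tau_k}\lesssim\frac{\lambda^2}n\int_0^{t'}(1+\tau)e^{-2(1-q)\lambda\tau}d\tau\lesssim\frac{\min\{1,\lambda^2(1+t')^2\}}n. \tag{9}
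$$

For $x\in[0,1]$, let $\pi'(x)$ have learning rates $\eta_k$ and noise weights

$$
w_k(x)=\tfrac12\big(xw_k'+x^{m+1}h_k\big)\le\eta_k^2 .
$$

Take an integer $M\ge m$. The function $p(x)=F_M(\pi'(x))$ is a polynomial of degree at most $M'=M(m+1)$. For $i\le m$, its coefficient of $x^i$ is $2^{-i}\mathcal R^{(i)}(\pi')$. Hence

$$
F(\pi')=\mathcal L(p),\qquad \mathcal L(p):=\sum_{i\le m}2^i\,p^{(i)}(0)/i!.
$$

Markov's polynomial inequality states that $\|p'\|_\infty\le2M'^2\|p\|_\infty$ on $[0,1]$ whenever $\deg p\le M'$. Put $g=4M'^2$ and $\mathcal G=\{1/g,2/g,\dots,1\}$. Every such polynomial then satisfies

$$
\|p\|_\infty\le2\max_{\mathcal G}|p|,\qquad |\mathcal L(p)|\le2(m+1)g^m\max_{\mathcal G}|p|.
$$

By Hahn–Banach, $\mathcal L(p)=\sum_{x\in\mathcal G}\omega_xp(x)$ for fixed weights with $\sum_x|\omega_x|\le2(m+1)g^m$. Also $\sum_x\omega_x=\mathcal L(1)=1$. By (5),

$$
\Big|F(\pi')-\sum_{x\in\mathcal G}\omega_x\mathcal R(\pi'(x))\Big|\lesssim(m+1)g^mq^M. \tag{10}
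$$

The pilots are the schedules $\pi'(x)$, over all base schedules $\pi'$ and all $x\in\mathcal G$. Their batch sizes before rounding are at most $2g^{m+1}B_k^\circ$.

**Step 5: conclusion.** Composing (6), (7) and (10) defines the coefficients $\alpha_i(\pi)$, which sum to one. Take $A=C'm$ and $M=\lceil C'm\log n\rceil$ with $C'$ large. The errors in (7) and (10), multiplied by the $\ell^1$ norms of the preceding coefficients, then total at most $1/(2n)$.

Since $m\lesssim\log n$, the number of pilots, their sample costs divided by $n$, and $\sum_i|\alpha_i|$ are all $(\log n)^{O(m)}$. Finally, (4), (8) and (9) give $\mathcal E(\pi_i)\lesssim\Phi(\pi)+d(t)/n$ whenever $\alpha_i(\pi)\ne0$. ∎

### A.4 Proof of Theorem 3

Put $\eta=\min\{\bar\eta,1\}$.

**A dimension argument.** Suppose that problems indexed by $a\in[0,2]^N$ share their feature distribution and noise law, and that

$$
\mathcal E_a(\pi)=\mathcal E_0(\pi)+\sum_\sigma a_\sigma X_\sigma(\pi),\qquad X_\sigma\ge0,
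$$

for every schedule $\pi$. Suppose also that there are schedules $\pi_\sigma$ with

$$
\sum_{\sigma'\ne\sigma}X_{\sigma'}(\pi_\sigma)\le X_\sigma(\pi_\sigma)/10. \tag{11}
$$

Run a forecaster with $r<N$ queries on $a=\mathbf 1$. Some $v$ with $\|v\|_\infty=1$ is orthogonal to all the queried vectors $(X_\sigma(\pi))_\sigma$. The problems $\mathbf 1\pm v$ produce the same answers, and hence the same forecast. At an index with $|v_\sigma|=1$, their values of $\mathcal E_a(\pi_\sigma)-\mathcal E_0(\pi_\sigma)$ are

$$
\text{at least }2X_\sigma(\pi_\sigma)\text{ for one problem, and at most }X_\sigma(\pi_\sigma)/5\text{ for the other.} \tag{12}
$$

**The bound $c\log n$.** Let $L$ be a large integer constant. Take $\phi=e_i$ with probability $L^{-i}$ for $1\le i\le N$, and $\phi=0$ otherwise. Let $(\theta_i^*)^2=a_iL^{-i}/2$. The risk is affine in $a$ for every schedule.

Let $\pi_i$ consist of $L^i$ full-batch steps of size $\eta$. Then $\mathcal E_0(\pi_i)=0$ and

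$$
X_l(\pi_i)=\tfrac12L^{-2l}(1-\eta L^{-l})^{2L^i}.
$$

Thus (11) holds for large $L$. For $N=\lceil c\log n\rceil$ with $c$ small, we have $\pi_i\in\Pi_n$ and $X_i(\pi_i)\ge n^{-1/2}$. If $r<N$, then (12) rules out error $\mathcal E/2+1/n$.

The other two bounds rest on the following construction.

**Lemma 8.** For every large $J$, there is a family as above, with noiseless labels, $\|\phi\|\le1$, $\|\theta^*\|\le1$ and $\mathcal E_0=0$, that satisfies (11) with $N\ge1.5^J$. Each $\pi_\sigma$ has at most $C^J$ steps, and $X_\sigma(\pi_\sigma)\ge C^{-J}$.

For part 2, take the largest $J$ with $C^J\le n^{1/2}$ and apply (12).

For part 1, add the label noise. This contributes a term $\mathcal E_0$ that is independent of $a$, and all excess risks remain $O(1)$ by Lemma 1. Take the largest $J$ with $C^J\le\varepsilon^{-1/2}$. The two risks in (12) then differ by at least $\sqrt\varepsilon$, whereas the permitted error is $O(\varepsilon)$. ∎

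*Proof of Lemma 8.* We build paths along which only gradient noise can carry error. Each path responds mainly to one pattern of batch sizes.

**Step 1: the features.** Let $L$ be a large integer constant and $p=10^{-4}\cdot4^{-J}$. For each $\sigma\in\{2,3\}^J$, take a separate path with sites $0,\dots,\ell_\sigma$, divided into consecutive *segments* of lengths $L\sigma_1,\dots,L\sigma_J$. Call the left endpoints of the segments *rest sites*, and call $\ell_\sigma$ the *end site*. All other sites are *ordinary*.

Give each site its own coordinate, and draw $\phi$ as follows.

- For each edge $\{i,i'\}$ and each sign, $\phi=(e_i\pm e_{i'})/\sqrt2$ with probability $p$.
- For each ordinary site $i$, and for site $0$ of each path, $\phi=e_i$ with probability $p$.
- With the remaining probability, $\phi=0$.

Then $H$ is diagonal, with eigenvalue $p$ at end sites, $2p$ at rest sites and $3p$ at ordinary sites. Let $\chi_i$ indicate the sites in the second item. For any schedule, the energies $U_i=\mathbb E(\theta_i-\theta_i^*)^2$ obey the closed linear recursion

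$$
U_i^{+}=(1-\eta_k\lambda_i)^2U_i+w_k\Big[\frac p2\sum_{i'\sim i}(U_i+U_{i'})+(\chi_ip-\lambda_i^2)U_i\Big]. \tag{13}
$$

The excess risk is $\sum_i\lambda_iU_i$.

**Step 2: the schedules.** For $\sigma'\in\{2,3\}^J$, the schedule $\pi_{\sigma'}$ has constant learning rate $\eta$. It contains $J$ *bursts*, the $j$-th consisting of $\sigma_j'4^J$ steps with batch size one. Consecutive bursts are separated by $\lceil2\log L/(\eta p)\rceil$ full-batch steps. A final pause is added in Step 4.

Divide the effect of each intermediate pause by its effect on a rest site. The pause then multiplies ordinary sites by at most $L^{-4}$, and end sites by at most $L^5$.

During a burst, the matrix in (13) has diagonal entries in $[1-6p,1]$ and entries $\eta^2p/2$ between neighbours. Put $\mu_0=10^{-4}\eta^2/2$ and $\mu=\sigma_j'\mu_0$. Counting walks shows that the transfer weight of burst $j$ for displacement $k$ is at most

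$$
\sum_{l\ge0}\frac{\mu^{|k|+2l}}{l!\,(l+|k|)!}\le1.01\,\frac{\mu^{|k|}}{|k|!}.
$$

Counting only monotone walks shows that it is at least $0.99\,\mu^k/k!$ for $0\le k\le3L$ and large $J$.

Normalize further by multiplying this weight by $(L/\mu_0)^ke^{-\sigma_j'L}$. For $k\ge0$, let $Q_j(k)$ be the Poisson probability with mean $\sigma'_jL$. For $k<0$, put $Q_j(k)=e^{-2L}/|k|!$. The normalized weight is at most $1.01\,Q_j(k)$.

Let $Y_\sigma$ be the total normalized weight from site $0$ to the end of path $\sigma$, after the last burst. Traversing one segment per burst gives

$$
Y_{\sigma'}\ge0.99^J\prod_jQ_j(\sigma'_jL),\qquad Q_j(\sigma_j'L)\gtrsim L^{-1/2}. \tag{14}
$$

**Step 3: the other paths respond weakly.** A trajectory consists of displacements $k_1,\dots,k_J$. Call move $j$ *good* if $k_j=\sigma_j'L$ and neither of its endpoints is ordinary. Two segments have total length at least $4L$, so a good move traverses exactly one segment.

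Split each pause factor $L^{-4}$ equally between the two adjacent moves, and assign each factor $L^5$ to the following move. Label every move that is not good by the first case that applies.

1. It starts at the end site. Then $k_j\le0$, and its factor is at most $L^5$.
2. It has an ordinary endpoint. Its factor is at most $L^{-2}$.
3. It has $k_j\in L\mathbb Z\setminus\{\sigma_j'L\}$. Its factor is $1$.

Fix the displacements and the labels. We count the compatible strings $\sigma$ by reading them from left to right. If a good move starts at the current rest site, the next symbol is determined. Otherwise it costs one bit.

The trajectory reaches the end site, so each segment of the second kind shares an edge with a move that is not good. A move of displacement $k$ shares edges with at most $2+|k|/L$ segments. The number of compatible strings is therefore at most $\prod_{j\text{ not good}}2^{2+|k_j|/L}$. Summing over displacements and labels gives

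$$
\sum_\sigma Y_\sigma\le1.01^J\prod_j\big[Q_j(\sigma_j'L)+\Delta_j\big],
$$

where

$$
\Delta_j=\sum_kQ_j(k)\,2^{2+|k|/L}\Big(L^5\mathbf 1_{k\le0}+L^{-2}+\mathbf 1_{|k-\sigma_j'L|\ge L}\Big).
$$

We have $\sum_kQ_j(k)4^{|k|/L}=O(1)$, and both indicator sets have $Q_j$-mass $e^{-\Omega(L)}$. By Cauchy–Schwarz, $\Delta_j=O(L^{-2})$. For large $L$, (14) now yields

$$
\sum_\sigma Y_\sigma\le1.1^J\,Y_{\sigma'}. \tag{15}
$$

**Step 4: the targets.** Let $\theta^*$ vanish except at site $0$ of each path $\sigma$, where its square is

$$
a_\sigma\,2^{-J-1}(L/\mu_0)^{\ell_\sigma-3LJ}.
$$

Then $\|\theta^*\|\le1$, and (13) makes the risk linear in $a$.

Take $a=\mathbf 1$. After the last burst, the energy at the end of path $\sigma$ is $ZY_\sigma$, where $Z$ does not depend on $\sigma$. Each burst and each pause costs only a constant factor, so $ZY_{\sigma'}\ge C^{-J}$. The total energy is at most $1$, because $\|\theta-\theta^*\|$ never increases.

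Append $\lceil C'J/(\eta p)\rceil$ full-batch steps. Relative to the end sites, these damp all other sites by at least the factor $e^{-2C'J}$. For large $C'$, (15) gives

$$
\sum_\sigma X_\sigma(\pi_{\sigma'})\le2\cdot1.1^JX_{\sigma'}(\pi_{\sigma'}).
$$

After enlarging $C$, we also have $X_{\sigma'}(\pi_{\sigma'})\ge C^{-J}$, and the schedule has at most $C^J$ steps.

Finally, retain each string independently with probability $1/(40\cdot1.1^J)$. By Markov's inequality, a retained string satisfies (11) within the retained set with probability at least $1/2$. Discard those that do not. Some outcome leaves at least $2^J/(80\cdot1.1^J)\ge1.5^J$ strings. Set $a_\sigma=0$ for all the others. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 4

We use Rio's inequality [16]: if $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+3\|Y\|_4^2$.

Fix a pilot with base schedule $\pi'$, so that its weights satisfy $w_k\le w_k'+h_k$. Write $\Phi'=\Phi_{1-q}(\pi')$ and $d=d(t')$. Since $\bar\eta\le1/2$, all filters take values in $[0,1]$, and telescoping gives

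$$
\sum_{k<l}\eta_k\lambda P_{k+1:l}(\lambda)\le1,\qquad \sum_{l>k}\eta_l\lambda P_{k+1:l}(\lambda)\le1. \tag{16}
$$

**Step 1: fourth moments.** Put $z_j=\phi_j/\sqrt{\lambda_j}$, $u_k=H^{1/2}\theta_k-f$ and $\nu=y-\langle f,z\rangle$. Then $\mathcal E(\theta_k)=\|u_k\|^2$ and

$$
u_{k+1}=(I-\eta_kH)u_k+H\zeta_k,
$$

where $\zeta_k$ is $\eta_k$ times the batch average of $\xi(u_k)$, and $\xi(u)=z(\nu-\langle z,u\rangle)+u$ has mean zero. Hölder's inequality, Assumption 2 and Rio's inequality give, for $v\in\ell^2$,

$$
\mathbb E\big[\langle v,\zeta_k\rangle^4\mid u_k\big]^{1/2}\le C_\rho\,w_k(1+\|u_k\|^2)\|v\|^2. \tag{17}
$$

Random rounding of the batch size costs at most a factor of two here. Define

$$
x_j=f_j^2P_{0:K}(\lambda_j)^2,\qquad v_j=\sum_kw_k\lambda_j^2P_{k+1:K}(\lambda_j)^2,\qquad \mu_k=\big\|1+\|u_k\|^2\big\|_2.
$$

The sequence $P_{k:K}(\lambda_j)u_{k,j}$ is a martingale in $k$. By Rio's inequality and (17),

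$$
\|P_{k:K}(\lambda_j)u_{k,j}\|_4^2\le x_j+3C_\rho\,v_j\max_{l<K}\mu_l. \tag{18}
$$

By (16), $\sum_jv_j\le\bar\eta$. Summing (18) over $j$ at $k=K$ gives $\mu_K\le1+\rho+3C_\rho\bar\eta\max_{l<K}\mu_l$. For small $\bar\eta$, induction over prefixes shows that $\mu_k\lesssim1$ for all $k$. Moreover, (9) gives

$$
\sum_jx_j\le\Phi',\qquad \sum_jv_j\lesssim\Phi'+d/n,\qquad \Big(\sum_jv_j^2\Big)^{1/2}\lesssim\Phi'+\sqrt d/n. \tag{19}
$$

**Step 2: variance of the final loss.** The function $T_k(u)=\mathbb E[\|u_K\|^2\mid u_k=u]$ is a convex quadratic polynomial. Let $Q_k=\frac12\nabla^2T_k$. Backward induction gives

$$
T_k(u)=\|P_{k:K}u\|^2+\sum_{l\ge k}r_l(P_{k:l}u),\qquad r_l(u)=w_l\,\mathbb E\langle H\xi(u),Q_{l+1}H\xi(u)\rangle.
$$

Put $c_l=w_l\operatorname{tr}(HQ_{l+1}H)$. Diagonalizing $HQ_{l+1}H$ and using Assumption 2 gives

$$
\|\nabla r_l(u)\|\lesssim c_l(1+\|u\|),\qquad 0\preceq\nabla^2r_l\preceq C_\rho c_lI.
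$$

The $k$-th increment of the martingale $T_k(u_k)$ is the sum of $\langle H\nabla T_{k+1}((I-\eta_kH)u_k),\zeta_k\rangle$ and the conditionally centred form of $\langle H\zeta_k,Q_{k+1}H\zeta_k\rangle$. By (17), the latter has second moment $O(c_k^2)$. For the former,

$$
\nabla T_{k+1}\big((I-\eta_kH)u_k\big)=2P_{k+1:K}P_{k:K}u_k+\sum_{l>k}P_{k+1:l}\nabla r_l(P_{k:l}u_k),
$$

and $\|HP_{k+1:l}\|\lesssim(1+t_l-t_k)^{-1}$. Applying (17), (18) and Cauchy–Schwarz, we obtain

$$
\operatorname{Var}\|u_K\|^2\lesssim\sum_jv_j(x_j+v_j)+\|c\|_*^2,\qquad
\|c\|_*^2:=\sum_kc_k^2+\sum_k\eta_k\Big(\sum_{l>k}\frac{c_l}{1+t_l-t_k}\Big)^2. \tag{20}
$$

It remains to bound $\|c\|_*$. The formula for $T_{k+1}$ implies $c\le a+\mathcal Tc$, where

$$
a_k=w_k\operatorname{tr}(H^2P_{k+1:K}^2),\qquad (\mathcal Tc)_k=C_\rho w_k\sum_{l>k}c_l\operatorname{tr}(H^2P_{k+1:l}^2).
$$

By (16), the positive operator $\mathcal T$ has norm at most $C_\rho\bar\eta\le1/2$, both in $\ell^1$ and in the norm $\max_k|c_k|/\eta_k$.

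Split $a\le a'+a''$ according to $w\le w'+h$. Then $\sum_ka_k'\le\Phi'$ and $\sum_ka_k''\lesssim d/n$. Also $a_k''/\eta_k\le(1+\tau_k)\mathcal K(\tau_k)/n\lesssim1/n$. Applying $(I-\mathcal T)^{-1}$ gives $c\le c'+c''$, where $c'$ and $c''$ obey the same bounds up to a factor of two.

Coordinate unit vectors have $*$-norm $O(1)$, so $\|c'\|_*\lesssim\Phi'$. The kernel $(1+|t_l-t_k|)^{-1}$ has $\eta$-weighted row sums $O(\log n)$. Schur's test therefore gives

$$
\|c''\|_*^2\lesssim(\log n)^2\sum_l\frac{(c_l'')^2}{\eta_l}\lesssim(\log n)^2\frac d{n^2}.
$$

Together with (19) and (20), this proves

$$
\operatorname{Var}\|u_K\|^2\lesssim(\log n)^2\big(\Phi'+\sqrt d/n\big)^2. \tag{21}
$$

**Step 3: validation.** Run each pilot $J$ times, and use $Jn$ validation samples independent of all runs. The number $\widehat{\mathcal R}_*$ is the validation mean of $\nu^2$. For one run, the validation loss minus $\widehat{\mathcal R}_*$ is an average of $\langle z,u_K\rangle^2-2\nu\langle z,u_K\rangle$. Its mean squared deviation from $\|u_K\|^2$ is at most a constant times

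$$
\frac{\mathbb E\|u_K\|^4+\mathbb E\|u_K\|^2}{Jn}\lesssim\frac{\Phi'+d/n}{Jn}\lesssim\frac{(\Phi'+\sqrt d/n)^2}{J},
$$

by (18), (19) and $d\ge1$. With (21),

$$
\big\|\widehat{\mathcal R}_i-\widehat{\mathcal R}_*-\mathcal E(\pi_i)\big\|_2\lesssim\frac{\log n}{\sqrt J}\big(\Phi'+\sqrt d/n\big).
$$

Let $\varepsilon'$ be the accuracy of the design, and take $J=\lceil C\Lambda^3(\log n)^2/(\varepsilon'^2\delta)\rceil$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ every pilot has error at most $(\varepsilon'/\Lambda)(\Phi'+\sqrt d/n)$, with its own $\Phi'$ and $d$.

On this event, Theorem 2, (4) and (8) bound the forecast error for every $\pi\in\Pi_n$ by

$$
C\varepsilon'\big(\Phi(\pi)+\sqrt{d(t)}/n\big)+1/n.
$$

Choose $\varepsilon'=\varepsilon/C$. The number of samples is at most $Jn(\Lambda^2+1)$, which has the stated form. ∎

### B.2 Proof of Corollary 5

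Here constants may also depend on the power laws. Integral comparison gives

$$
e(t)\asymp(1+t)^{-s},\qquad \mathcal K(t)\asymp(1+t)^{-2+1/\beta},\qquad d(t)\asymp(1+t)^{1/\beta}.
$$

Since $(1-\eta\lambda)^2\ge e^{-4\eta\lambda}$ for $\eta\lambda\le1/2$, inequality (4) yields $\mathcal E\asymp\Phi\gtrsim(1+t)^{-s}$. For $\pi\in\Pi_K$ we have $t\le K$. The first claim follows from Theorem 4, applied with accuracy a small multiple of $\varepsilon$ and with

$$
n=\big\lceil K+C\varepsilon^{-1}K^{s+1/(2\beta)}\big\rceil .
$$

For the second claim, $\mathcal E(\pi)\lesssim K^{-s}$ forces $t\gtrsim K$ when $K$ is large. Let $D=\sum_kB_k$. By Cauchy–Schwarz,

$$
\sum_kw_k\lambda^2P_{k+1:K}(\lambda)^2\ge\frac1D\Big(\sum_k\eta_k\lambda P_{k+1:K}(\lambda)\Big)^2=\frac{(1-P_{0:K}(\lambda))^2}{D}.
$$

Summing over the eigenvalues $\lambda_j\ge1/t$ and using (4) gives $\mathcal E(\pi)\gtrsim K^{1/\beta}/D$. Hence $D\gtrsim K^{s+1/\beta}$. ∎
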